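# When can a reinsurance lottery be replaced by a deterministic treaty?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reinsurance of two or more risks with a joint density, where a treaty is judged by the distributions of finitely many linear accounts, such as retentions, cessions and their totals. We give a necessary and sufficient condition for every random treaty to have a deterministic counterpart with exactly the same account distributions. The condition is a finite rank test and does not involve the claim distribution. It holds for the companies' total losses in any reinsurance network. In particular, the multi-marginal reinsurance problem of Acciaio, Albrecher and García Flores has a deterministic solution whenever it is feasible. When the condition fails, some account distributions cannot be attained even with a countable lottery. Lotteries over piecewise affine treaties can be removed whatever the accounts are.

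## 1. Introduction

In the classical work of Borch [4] and Arrow [3], the ceded amount is a function of the claim. Gajek & Zagrodny [9] and Albrecher & Cani [2] showed that an insurer may gain by letting it depend on a lottery as well. Since such contracts are hard to sell, one would like to know when the lottery can be avoided. Deterministic optimizers were obtained by Guerra & Centeno [10] for quantile criteria and one risk, and by Guerra & de Moura [11] for expected utility and several risks. Shyamalkumar & Wang [17] recently treated convex risk functionals, and note for the variance that it suffices to condition on the claims.

Acciaio, Albrecher & García Flores [1] view random treaties as transport plans and deterministic ones as Monge maps. They obtain deterministic optimizers for one risk under a strict convexity assumption, and for several risks when only the marginal laws on one side of the contract matter [1, Propositions 5.4 and 5.6]. Their Example 6.9 falls under neither result. There, insurer $i$ splits its risk $X_i=Y_i+R_i$ into a retained and a ceded part and prescribes the law $\nu_i$ of the former. The common reinsurer solves

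$$\text{minimize }\operatorname{Var}(R_1+\dots+R_n)\quad\text{subject to }0\le R_i\le X_i,\quad Y_i\sim\nu_i\quad(i=1,\dots,n).\tag{P}$$

Conditioning on the claims would destroy these constraints. The solution computed in [1] for a discretized instance uses a lottery, and the existence of a deterministic solution is left undecided.

We ask a question that refers to no particular objective:

> *For which families of accounts can every random treaty be replaced by a deterministic one under which each account has the same law?*

An account is any linear function of the amounts into which the claims are split. In (P) the accounts are $Y_1,\dots,Y_n$ and $R_1+\dots+R_n$.

Theorem 3.4 answers the question for $n\ge2$ risks with a joint density. The answer is positive for (P), so the variance may be replaced by any lower semi-continuous law-invariant criterion. It is, however, sensitive to the accounts. If the total retention is added to the accounts of (P), the answer stays positive for $n\ge3$ and becomes negative for $n=2$. If the individual cessions are added instead, it is negative for every $n\ge 2$. Theorem 3.5 shows that randomized versions of the usual contracts never cause such a failure.

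Exact removal of randomization, or purification, goes back to Dvoretzky, Wald & Wolfowitz [8], who preserve finitely many integrals. Romanovsky & Sudakov [15] and Chen et al. [6] preserve coordinate marginals. The closest result to ours is that of Gutmann et al. [12]: a density with values in $[0,1]$ can be replaced by an indicator function with the same projections along finitely many given directions. A random treaty may, however, choose among a continuum of outcomes, and need not depend on the claims through linear projections at all. Proposition 4.1 extends their theorem to a continuum of outcomes, each with its own directions. The main theorem then identifies when an arbitrary treaty can be reduced to projections. In risk sharing, Shneer [16, Lemma 1] uses symmetry to replace one particular lottery, for i.i.d. losses, by a deterministic rule.

**Notations.** Equality in law is written $\overset{d}{=}$. For $B\subset\{1,\dots,m\}$, we write $\mathbb R^B$ for the vectors of $\mathbb R^m$ supported on $B$, and $P_B$ for the orthogonal projection onto $\mathbb R^B$. The relative interior of a convex set is denoted by $\operatorname{ri}$. Vector inequalities hold componentwise, and spaces of probability measures carry the weak topology. We put $Y_\Sigma=\sum_iY_i$ and $R_\Sigma=\sum_iR_i$.

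**Organization of the paper.** Section 2 illustrates the question and Section 3 states the results. Section 4 proves the purification result and Theorem 3.5. Sections 5 and 6 prove the two directions of Theorem 3.4. Section 7 contains examples, including (P), and Section 8 concludes.

## 2. The claims as a substitute for a lottery

The simplest lottery already shows why the number of risks and the joint density matter.

**Example 2.1.** Let $X_1,\dots,X_n>0$ and $S=\sum_iX_i$. An independent fair coin decides whether all claims are retained or all are ceded. Consider any other treaty with the same laws of $Y_1,\dots,Y_n$ and $R_\Sigma$.

The event $A=\{R_\Sigma=0\}$ has probability $1/2$, and $Y_i=X_i>0$ on $A$. Since $\mathbb P(Y_i=0)=1/2$, we must have $Y_i=X_i\mathbf 1_A$ and $R_\Sigma=S\mathbf 1_{A^c}$. Thus the laws are reproduced exactly when $A$ is an event of probability $1/2$ that is independent of each of $X_1,\dots,X_n,S$ separately.

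For $n=1$, no such event is determined by the claim. The same holds for the two independent atomless risks $X_1=\sum_{j\ge1}\varepsilon_j4^{-j}$ and $X_2=2\sum_{j\ge1}\varepsilon'_j4^{-j}$, built from independent fair bits, because $S$ determines both.

Now let $X_1,X_2$ be i.i.d. with a continuous distribution function $\Phi$, and set

$$A=\{(\Phi(X_1)-\Phi(X_2))\bmod 1<1/2\}.$$

This event has probability $1/2$ and is independent of $X_1$ and of $X_2$. Exchanging the claims preserves $S$ and turns $A$ into its complement, up to a null set. So $A$ is also independent of $S$, and the coin is unnecessary. ◇

## 3. Problem formulation

From now on $n\ge2$. As in [1], the claim vector $X$ has an absolutely continuous law $\mu$ on $\mathbb R^n_+$ with finite first moments. We allow the $i$-th claim to be split into $d_i\ge1$ shares. The setting of [1] is $d_i=2$, with shares $Y_i$ and $R_i$.

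**Definition 3.1.** A *treaty* is the law $\eta$ of a pair $(X,Z)$, where $X\sim\mu$ and $Z=(Z_{ij})_{i\le n,\,j\le d_i}$ satisfies $Z_{ij}\ge0$ and $\sum_jZ_{ij}=X_i$. It is *deterministic* if $Z$ is almost surely a Borel function of $X$. The set of treaties is denoted by $\mathscr M$.

**Definition 3.2.** Fix vectors $a_{ij}\in\mathbb R^m$. The *accounts* are the components $L_1,\dots,L_m$ of

$$L=\sum_{i,j}Z_{ij}\,a_{ij}.$$

Two treaties are *equivalent* if, for each $k$, the account $L_k$ has the same law under both.

Let $K_i$ be the convex hull of $a_{i1},\dots,a_{id_i}$. Given claims $x$, the possible values of $L$ form the polytope

$$K(x)=x_1K_1+\dots+x_nK_n .$$

For $\ell\in K(x)$, the split of least Euclidean norm that produces $\ell$ is a Borel function of $(x,\ell)$. Hence every random vector $L\in K(X)$ comes from a treaty, which can be taken deterministic if $L$ is a function of $X$.

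For $u\in\mathbb R^m$, let $F_i$ be the set of minimizers of $\ell\mapsto u\cdot\ell$ on $K_i$. We call $F=(F_1,\dots,F_n)$ a *face*. The choice $u=0$ is allowed, and there are finitely many faces. The minimizers on $K(x)$ form the set $F(x)=\sum_ix_iF_i$. Choose $v_i\in\operatorname{ri}F_i$ and put

$$Vx=\sum_ix_iv_i,\qquad W=\sum_i\operatorname{span}(F_i-F_i).$$

Then $F(x)\subset Vx+W$. Each $c\in W^\perp$ therefore gives an accounting identity on the face:

$$c\cdot\ell=c\cdot Vx\qquad\text{for all }\ell\in F(x).\tag{3.1}$$

The sets $B\subset\{1,\dots,m\}$ with $P_BW\subset W$, or equivalently $P_BW^\perp\subset W^\perp$, are closed under complements and intersections. The minimal non-empty ones partition the accounts, and we call them the *blocks* of $F$. They are the connected components of the matroid associated with $W$; see [14, Chapter 4].

With $\mathcal I_B=W^\perp\cap\mathbb R^B$, we have $W^\perp=\bigoplus_B\mathcal I_B$, the sum running over the blocks. Let $Q_B$ be the orthogonal projection onto $\mathcal I_B$ and let $H_B=Q_BV$. This map does not depend on the choice of the $v_i$, and

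$$\ell\in Vx+W\iff Q_B\ell=H_Bx\ \text{ for every block }B.\tag{3.2}$$

**Definition 3.3.** A block $B$ of a face is *revealing* if $H_B$ is injective.

In words, the identities (3.1) that involve only accounts in $B$ allow one to recover all $n$ claims.

**Theorem 3.4.** *The following are equivalent.*

*(a) Every treaty is equivalent to a deterministic treaty.*

*(b) The problem $\min_{\eta\in\mathcal S}\mathcal P(\eta)$ has a deterministic solution whenever $\mathcal P:\mathscr M\to\mathbb R\cup\{+\infty\}$ is lower semi-continuous, $\mathcal S\subset\mathscr M$ is closed and non-empty, and both depend only on the individual laws of $L_1,\dots,L_m$.*

*(c) No face has a revealing block.*

*If (c) fails, there is a treaty such that, under every equivalent treaty, the conditional law of $L$ given $X$ is almost surely atomless.*

The second result restricts the treaty instead of the accounts.

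**Theorem 3.5.** *Let the accounts be arbitrary. Let $\Theta$ be a random element of a standard Borel space, with law $\rho$, such that the law of $(X,\Theta)$ is absolutely continuous with respect to $dx\otimes\rho$. Suppose that a treaty satisfies*

$$Z\in\{A_s(\Theta)X+b_s(\Theta):s\in\mathbb N\}\quad\text{a.s.},$$

*where the $A_s$ are Borel matrix-valued maps and the $b_s$ are Borel vector-valued maps. Then it is equivalent to a deterministic treaty.*

This covers quota-share, stop-loss and layer contracts whose parameters are drawn, independently of $X$, from any distribution.

## 4. Removing a lottery from finitely many projections

**Proposition 4.1.** *Let $\Theta$ take values in a standard Borel space $\mathsf T$ and have law $\rho$. Suppose that the law of $(X,\Theta)$ is absolutely continuous with respect to $dx\otimes\rho$. For $k=1,\dots,r$, let $H_k(\theta):\mathbb R^n\to\mathbb R^{q_k}$ be non-injective linear maps that are Borel in $\theta$. Then there is a Borel map $\vartheta:\mathbb R^n\to\mathsf T$ with*

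$$\big(\vartheta(X),H_k(\vartheta(X))X\big)\overset{d}{=}\big(\Theta,H_k(\Theta)X\big),\qquad k=1,\dots,r.$$

**Remark 4.2.** The proof tilts the lottery alternately upwards and downwards on thin parallel strips of the claim space. A small correction makes the tilt invisible to the projections. It uses alternating sums over a parallelepiped, the standard device in tomography (cf. [12]). The Baire category argument at the end is borrowed from the theory of differential inclusions [5, 7]. ◇

*Proof of Proposition 4.1.* We embed $\mathsf T$ in $[0,1]$ as a Borel set and extend the $H_k$ by zero, so we may assume $\mathsf T=[0,1]$. Let $\mathscr K$ be the set of couplings $\pi$ of $\mu$ and $\rho$ under which $(\theta,H_k(\theta)x)$ has the law of $(\Theta,H_k(\Theta)X)$ for every $k$. Let $\mathscr K_0\subset\mathscr K$ consist of those that are absolutely continuous with respect to $dx\otimes\rho$. It contains the law of $(X,\Theta)$. The mean conditional variance of $\theta$ given $x$ is

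$$\mathcal V(\pi)=\inf_{\varphi\in C_b(\mathbb R^n)}\int(\theta-\varphi(x))^2\,d\pi .$$

We need to find $\pi\in\mathscr K$ with $\mathcal V(\pi)=0$.

*Step 1. The set $\mathscr K$ is compact and $\mathcal V$ is upper semi-continuous.*

The set of all couplings of $\mu$ and $\rho$ is compact and metrizable. By Lusin's theorem, $H_k$ agrees with a continuous matrix function outside a set of arbitrarily small $\rho$-measure. For bounded continuous $\psi$, the map $\pi\mapsto\int\psi(\theta,H_k(\theta)x)\,d\pi$ is thus a uniform limit of continuous functions on the couplings. So $\mathscr K$ is closed. Finally, $\mathcal V$ is an infimum of continuous functions.

*Step 2. Construction of perturbations $\pi_N\in\mathscr K_0$ of a given $\pi\in\mathscr K_0$.*

For fixed $\theta$, the vectors orthogonal to one of the spaces $\ker H_k(\theta)$ form a Lebesgue null set. By Fubini's theorem, there is $\xi\in\mathbb R^n$ that is orthogonal to none of them, for $\rho$-almost every $\theta$. We ignore the exceptional $\theta$. Projecting $\xi$ onto the kernels and rescaling gives Borel maps $h_k$ with

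$$H_k(\theta)h_k(\theta)=0,\qquad \xi\cdot h_k(\theta)=1 .$$

The function $\chi_N(x)=(-1)^{\lfloor N\xi\cdot x\rfloor}$ changes sign under translation by $h_k(\theta)/N$. It tends to zero weak-* in $L^\infty(\mathbb R^n)$ as $N\to\infty$.

Let $w(x,\theta)$ be the density of $\pi$, so that $f(x)=\int w(x,\theta)\rho(d\theta)$ is the density of $\mu$. Put

$$a(x,\theta,\theta')=\frac{w(x,\theta)\,w(x,\theta')}{f(x)},$$

with $a=0$ where $f=0$. This is a probability density with respect to $dx\otimes\rho\otimes\rho$.

Fix $(\theta,\theta')$ with $a(\cdot,\theta,\theta')\in L^1(\mathbb R^n)$, and suppress this pair from the notation. List the vectors $h_k(\theta)/N$ and $h_k(\theta')/N$ as $s_1,\dots,s_{2r}$. Write $s_I=\sum_{i\in I}s_i$ for $I\subset\{1,\dots,2r\}$, and let $S_ib(x)=b(x-s_i)$. Define

$$a_N(x)=\min_Ia(x+s_I),\qquad g_N=\prod_{i=1}^{2r}\frac{\mathrm{Id}-S_i}{2}\,(\chi_Na_N)=\chi_N\,4^{-r}\sum_Ia_N(\cdot-s_I).$$

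The function $g_N(x,\theta,\theta')$ is jointly measurable and has three properties.

1. It is symmetric in $(\theta,\theta')$, and $0\le\chi_Ng_N\le a$, because $a_N(x-s_I)\le a(x)$.
2. For bounded Borel $\psi$, we have $\int\psi(H_k(\theta)x)\,g_N\,dx=0$. Indeed, the $S_i$ commute, so $g_N=b-b(\cdot-h_k(\theta)/N)$ for some integrable $b$.
3. We have $g_N-\chi_Na\to0$ in $L^1(dx\otimes\rho\otimes\rho)$. Indeed, $\int|g_N-\chi_Na|\,dx=\int(a-a_N)\,dx$. This tends to zero by continuity of translations in $L^1$, and is dominated by $\int a\,dx$.

Now set

$$w_N(x,\theta)=w(x,\theta)+\int\operatorname{sgn}(\theta-\theta')\,g_N(x,\theta,\theta')\,\rho(d\theta').$$

Property 1 gives $|w_N-w|\le w$ and $\int w_N\,\rho(d\theta)=f$. Property 2 shows that the laws of $(\theta,H_k(\theta)x)$ are unchanged. Hence $w_N$ is the density of some $\pi_N\in\mathscr K_0$.

*Step 3. We have $\pi_N\to\pi$ and $\lim_N\mathcal V(\pi_N)\le\mathcal V(\pi)-\mathcal V(\pi)^2$.*

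The convergence follows from Property 3 and the weak-* convergence of $\chi_N$. Let $\bar\theta(x)$ and $\bar\theta_N(x)$ be the conditional means of $\theta$ under $\pi$ and $\pi_N$. By symmetry of $g_N$,

$$f\,(\bar\theta_N-\bar\theta)=\frac12\iint|\theta-\theta'|\,g_N\,\rho(d\theta)\rho(d\theta').$$

So $\bar\theta_N-\bar\theta-\chi_N\gamma\to0$ in $L^1(\mu)$, where

$$\gamma(x)=\frac1{2f(x)}\iint|\theta-\theta'|\,a(x,\theta,\theta')\,\rho(d\theta)\rho(d\theta').$$

The functions $\bar\theta_N,\bar\theta,\gamma$ are bounded by one, and $\int\chi_N\bar\theta\gamma\,d\mu\to0$. Therefore

$$\mathcal V(\pi_N)=\int\theta^2d\rho-\int\bar\theta_N^2\,d\mu\ \longrightarrow\ \mathcal V(\pi)-\int\gamma^2d\mu .$$

Since $|\theta-\theta'|\ge(\theta-\theta')^2$, the number $\gamma(x)$ is at least the conditional variance of $\theta$ given $x$. Jensen's inequality gives $\int\gamma^2d\mu\ge\mathcal V(\pi)^2$.

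*Step 4. Conclusion.*

By Baire's theorem, a real upper semi-continuous function on a non-empty compact metric space has a point of continuity. Let $\pi^*$ be such a point for the restriction of $\mathcal V$ to $\overline{\mathscr K_0}\subset\mathscr K$, and take $\pi^j\in\mathscr K_0$ converging to $\pi^*$. Step 3 gives $\tilde\pi^j\in\mathscr K_0$ with $\tilde\pi^j\to\pi^*$ and

$$\mathcal V(\tilde\pi^j)\le\mathcal V(\pi^j)-\mathcal V(\pi^j)^2+1/j .$$

Passing to the limit yields $\mathcal V(\pi^*)=0$. ∎

*Proof of Theorem 3.5.* Let $\sigma$ be the least $s$ with $Z=A_s(\Theta)X+b_s(\Theta)$. Since $\sigma$ takes countably many values, $X$ still has a conditional density given $(\Theta,\sigma)$. Replacing $\Theta$ by this pair, we may assume $Z=A(\Theta)X+b(\Theta)$.

Each of the finitely many scalars

$$L_k,\qquad Z_{ij},\qquad X_i-\sum_jZ_{ij}$$

has the form $H(\Theta)X+c(\Theta)$ with a row vector $H(\theta)$. A row vector is non-injective because $n\ge2$. Proposition 4.1 gives $\vartheta$ such that each of these scalars keeps its law when $Z$ is replaced by $A(\vartheta(X))X+b(\vartheta(X))$. The second and third families show that this is a treaty, and the first shows that it is equivalent to the given one. ∎

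## 5. Accounts without revealing blocks

We use the following standard form of the quantile transform.

**Lemma 5.1.** *Let $X'$ have a density on $\mathbb R^n$, and let $H$ be a non-injective linear map. Let $(\zeta,\zeta')$ be a pair of random vectors with $\zeta\overset{d}{=}HX'$. Then $(HX',T(X'))\overset{d}{=}(\zeta,\zeta')$ for some Borel map $T$.*

*Proof.* Choose $\xi$ not orthogonal to $\ker H$. Then $(HX',\xi\cdot X')$ has a density on $\operatorname{im}H\times\mathbb R$. Evaluating the conditional distribution function of $\xi\cdot X'$ given $HX'$ at $\xi\cdot X'$ gives a uniform variable $U$. It is a function of $X'$ and is independent of $HX'$. Every probability kernel into a Euclidean space has the form $h\mapsto\operatorname{law}(g(h,U))$ for a Borel map $g$ [13, Lemma 3.22]. Apply this to the conditional law of $\zeta'$ given $\zeta$, and put $T(X')=g(HX',U)$. ∎

**Proposition 5.2.** *If no face has a revealing block, then every treaty is equivalent to a deterministic treaty.*

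Near an interior point of a face, the only constraints are the identities (3.2), and these do not link different blocks. Each block can therefore be simulated separately, using a direction of the claim space that it does not see.

*Proof.* Let $\Gamma=\{(x,\ell):x>0,\ \ell\in K(x)\}$. For a face $F$, let $M_F=\{(x,\ell):\ell\in Vx+W\}$.

*Step 1. The set $\Gamma$ is a countable union of sets $C_s=M_{F^s}\cap(O_s\times O'_s)$, where $F^s$ is a face and $O_s\subset\mathbb R^n$, $O'_s\subset\mathbb R^m$ are products of open intervals.*

Every point of a polytope lies in the relative interior of one of its faces. Hence every $(x,\ell)\in\Gamma$ belongs, for some $F$, to

$$\Gamma_F=\Big\{(x,\ell):x>0,\ \ell\in\operatorname{ri}F(x)=\sum_ix_i\operatorname{ri}F_i\Big\}.$$

Consider arrays $z$ indexed by the pairs $(i,j)$ with $a_{ij}\in F_i$. The linear map

$$z\mapsto\Big(\big(\textstyle\sum_jz_{ij}\big)_{i\le n},\ \sum_{i,j}z_{ij}a_{ij}\Big)$$

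has range $M_F$, and it maps the open orthant onto $\Gamma_F$. So $\Gamma_F$ is open in $M_F$, and it is a union of sets of the stated form with rational endpoints.

*Step 2. The index $s$ can be chosen without a lottery.*

Given a treaty, let $\sigma$ be the least $s$ with $(X,L)\in C_s$. Let $\mathcal H$ consist of the $n$ coordinate functions on $\mathbb R^n$ and the maps $H_B$ for all blocks of all faces. This is a finite family of non-injective maps. As $\sigma$ takes countably many values, Proposition 4.1 gives a Borel map $\vartheta$ with

$$(\vartheta(X),HX)\overset{d}{=}(\sigma,HX)\qquad\text{for every }H\in\mathcal H.\tag{5.1}$$

Applied to the coordinate functions, this shows that $X\in O_s$ almost surely on $\{\vartheta(X)=s\}$.

*Step 3. Construction of the treaty.*

Fix $s$ with $\mathbb P(\sigma=s)>0$ and a block $B$ of $F^s$. Given $\vartheta(X)=s$, the vector $X$ has a density. By (5.1) and Lemma 5.1, there is a Borel map $T_{s,B}:\mathbb R^n\to\mathbb R^B$ with

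$$\operatorname{law}\big(H_BX,\,T_{s,B}(X)\mid\vartheta(X)=s\big)=\operatorname{law}\big(H_BX,\,P_BL\mid\sigma=s\big).\tag{5.2}$$

On $\{\vartheta(X)=s\}$, define $L'=\sum_BT_{s,B}(X)$, the sum running over the blocks of $F^s$.

On $\{\sigma=s\}$ we have $Q_BP_BL=H_BX$ for every block, and each coordinate of $L$ lies in the corresponding side of $O_s'$. By (5.2), the same holds for $L'$ almost surely on $\{\vartheta(X)=s\}$. By (3.2) and Step 2, we get $(X,L')\in C_s\subset\Gamma$ on this event. Thus $L'$ comes from a deterministic treaty. Averaging (5.2) over $s$ gives $L'_k\overset{d}{=}L_k$ for all $k$. ∎

## 6. Accounts with a revealing block

**Proposition 6.1.** *Let $B$ be a revealing block of a face $F$. There is a treaty with the following property. If $(X',L')$ are the claims and accounts of any equivalent treaty, then some Borel function of $L'$ is uniform on $[0,1]$ and independent of $X'$.*

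**Remark 6.2.** We write a message $(X,U)$, with $U$ uniform and independent of $X$, into widely separated digits of every account in $B$. An equivalent treaty could conceivably give different messages to different accounts. The digits are chosen so that the identities (3.1) prevent this. Since $B$ is revealing, the common message must then contain the true claims, so its second part is external randomness. ◇

*Proof of Proposition 6.1.* Call a non-zero $c\in\mathcal I_B$ a *circuit* if its support is minimal among the non-zero elements of $\mathcal I_B$. Join two distinct elements of $B$ by an edge if some circuit has both in its support. Note that $|B|\ge n\ge2$, since $H_B$ is injective.

*Step 1. This graph is connected, and every circuit $c$, with support $C$, satisfies*

$$P_CW=\{t\in\mathbb R^C:c\cdot t=0\}.\tag{6.1}$$

The circuits span $\mathcal I_B$, because subtracting a multiple of a suitable circuit shrinks the support of any non-zero element. If $D$ is a connected component, every circuit is supported in $D$ or in $B\setminus D$. Hence $P_DW^\perp\subset W^\perp$, and $D=B$ by minimality of $B$.

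The orthogonal complement of $P_CW$ in $\mathbb R^C$ is $W^\perp\cap\mathbb R^C$. By minimality of $C$ this is $\mathbb Rc$, which proves (6.1).

*Step 2. Construction of the treaty.*

For each edge $e$, fix an order $(k,l)$ of its endpoints and a circuit $c$ whose support $C$ contains them. Partition $\mathbb N$ into infinite sets $\mathbb N_{e,r}$, indexed by edges $e$ and integers $r\ge1$. With $\omega_p=2^{p^2}$, put

$$G_{e,r}=\{y\in\mathbb R:\ \omega_py\to0\text{ in }\mathbb R/\mathbb Z\text{ as }p\to\infty\text{ in }\mathbb N_{e,r}\}.$$

This is a Borel subgroup of $\mathbb R$ of Lebesgue measure zero. Indeed, let $E\subset G_{e,r}$ be bounded and Borel. Along $\mathbb N_{e,r}$, the integrals $\int_E\cos(2\pi\omega_py)\,dy$ tend to the measure of $E$ by dominated convergence, and to zero by the Riemann–Lebesgue lemma.

By (6.1), there is a constant $\kappa$ with the following property. Take one of the chosen circuits $c$, a vector $\ell\in\mathbb R^m$ and $p\in\mathbb N$. We can prescribe any $|C|-1$ of the *phases*

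$$\omega_pc_h(\ell_h+t_h)\bmod1,\qquad h\in C,$$

by a choice of $t\in W$ with $|t|\le\kappa/\omega_p$. To do so, choose the corresponding $|C|-1$ numbers $\omega_pc_ht_h$ in $[0,1)$. Determine the last one from $c\cdot t=0$, and apply a fixed linear right inverse of $P_C:W\to P_CW$. This choice is Borel in the data.

Since $v_i\in\operatorname{ri}F_i$, there is also $\delta>0$ such that

$$Vx+t\in F(x)\qquad\text{whenever }x>0,\ t\in W,\ |t|\le\delta\min_ix_i.\tag{6.2}$$

To see this, write $t=\sum_it^{(i)}$, with $t^{(i)}\in\operatorname{span}(F_i-F_i)$ depending linearly on $t$. For small $\delta$, each $v_i+t^{(i)}/x_i$ lies in $F_i$.

Let $U$ be uniform on $[0,1]$ and independent of $X$. Fix a Borel isomorphism $\beta:\mathbb R^n\times[0,1]\to\{0,1\}^{\mathbb N}$ and write $\beta(X,U)=(b_r)_{r\ge1}$. Let $p_0$ be the least positive integer with $\kappa\sum_{p\ge p_0}\omega_p^{-1}\le\delta\min_iX_i$.

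Set $L^{(p)}=VX$ for $p<p_0$. For $p\ge p_0$ with $p\in\mathbb N_{e,r}$, obtain $L^{(p)}$ from $L^{(p-1)}$ by adding a vector $t$ as above, for the data $(k,l,c)$ of the edge $e$. The phases are prescribed as follows.

- **Case A: $V^{\mathsf T}c=0$.** The phase of $k$ is $b_r/2$, and the phases in $C\setminus\{k,l\}$ are $0$.
- **Case B: $V^{\mathsf T}c\ne0$.** If $b_r=0$, the phases in $C\setminus\{l\}$ are $0$. If $b_r=1$, the phases in $C\setminus\{k\}$ are $0$.

The limit $L=\lim_pL^{(p)}$ is a Borel function $\Lambda(X,U)$. By (6.2) it belongs to $F(X)$, so it defines a treaty.

*Step 3. Each account in $B$ determines $(X,U)$.*

Fix $(e,r)$ and write $G=G_{e,r}$. We have

$$\omega_p|L-L^{(p)}|\le\kappa\sum_{q>p}\omega_p/\omega_q\longrightarrow0 .$$

So $c_hL_h\in G$ if the prescribed phase of $h$ is $0$, and $c_hL_h\notin G$ if it is $1/2$. In particular,

$$c_hL_h\in G\quad\text{a.s., for }h\in C\setminus\{k,l\}.\tag{6.3}$$

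By (3.1) it follows that

$$c_kL_k+c_lL_l-c\cdot VX\in G\quad\text{a.s.}\tag{6.4}$$

In Case A, this shows that $c_kL_k\in G$ if and only if $c_lL_l\in G$. In Case B, the variable $c\cdot VX$ has a density and almost surely avoids $G$. So almost surely $c_kL_k$ and $c_lL_l$ do not both lie in $G$. Define

$$d_{e,r,k}(y)=\mathbf 1\{c_ky\notin G\},\qquad d_{e,r,l}(y)=\begin{cases}\mathbf 1\{c_ly\notin G\}&\text{in Case A},\\ \mathbf 1\{c_ly\in G\}&\text{in Case B}.\end{cases}$$

In both cases $d_{e,r,k}(L_k)=d_{e,r,l}(L_l)=b_r$ almost surely. For an endpoint $h$ of $e$, the Borel map $D_{e,h}(y)=\beta^{-1}\big((d_{e,r,h}(y))_{r\ge1}\big)$ therefore satisfies

$$D_{e,h}(L_h)=(X,U)\quad\text{a.s.}\tag{6.5}$$

*Step 4. Under an equivalent treaty, all the variables $D_{e,h}(L'_h)$ coincide almost surely.*

Let $u$ define the face $F$. The variable $u\cdot(L'-VX')$ is non-negative and integrable. Its mean depends only on $\mu$ and the account laws, so it equals $\mathbb E[u\cdot(L-VX)]=0$. Hence $L'\in F(X')$ almost surely.

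Property (6.3) concerns the laws of single accounts, so it holds for $L'$. By (3.1), property (6.4) then holds for $(X',L')$.

In Case A we obtain $d_{e,r,k}(L'_k)=d_{e,r,l}(L'_l)$ directly. In Case B, the events $\{c_kL'_k\in G\}$ and $\{c_lL'_l\in G\}$ are disjoint up to a null set. Their probabilities are $\mathbb P(b_r=0)$ and $\mathbb P(b_r=1)$. They are thus complementary, and the same equality follows. As $r$ was arbitrary, $D_{e,k}(L'_k)=D_{e,l}(L'_l)$ almost surely.

If two edges $e,e'$ share an endpoint $h$, then (6.5) shows that $D_{e,h}=D_{e',h}$ almost everywhere for the law of $L_h$. This is also the law of $L_h'$. The assertion now follows from the connectedness in Step 1.

*Step 5. Conclusion.*

Denote the common value in Step 4 by $(X^*,U^*)$. By (6.5), it has the law of $(X,U)$. Every $h\in B$ is an endpoint of some edge $e$, and the identity $L_h=\Lambda_h(D_{e,h}(L_h))$ is again a property of the law of $L_h$. Hence $P_BL'=P_B\Lambda(X^*,U^*)$ almost surely. Using (3.2) twice,

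$$H_BX'=Q_BL'=Q_B\Lambda(X^*,U^*)=H_BX^* .$$

Since $B$ is revealing, $X'=X^*$. So $U^*$ is a Borel function of $L'$ that is uniform and independent of $X'$. ∎

*Proof of Theorem 3.4.* Propositions 5.2 and 6.1 give the equivalence of (a) and (c), and the last assertion. The set $\mathscr M$ is tight and closed, hence compact. So the minimum in (b) is attained, and (a) implies (b).

Conversely, let $\lambda_1,\dots,\lambda_m$ be the account laws of a given treaty. Apply (b) with $\mathcal S=\mathscr M$ and

$$\mathcal P(\eta)=\sum_kd_{\mathrm{BL}}\big(\operatorname{law}_\eta(L_k),\lambda_k\big),$$

where $d_{\mathrm{BL}}$ is the bounded Lipschitz metric. The minimizers are exactly the equivalent treaties, so (a) follows. ∎

## 7. Examples

We repeatedly use that a revealing block must satisfy $\dim\mathcal I_B\ge n$.

**Example 7.1 (Reinsurance networks).** There are $m$ companies, and risk $i$ may be shared among those in a non-empty set $D_i$. Let $L_k$ be the total loss of company $k$.

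Then $K_i$ is the convex hull of the unit vectors $e_k$, $k\in D_i$. Each $F_i$ is the convex hull of those indexed by some $D'_i\subset D_i$. Join two companies if they belong to a common $D_i'$. The space $W^\perp$ consists of the vectors that are constant on each connected component. The blocks are therefore these components, and $\dim\mathcal I_B=1<n$.

Hence *in any reinsurance network with at least two jointly absolutely continuous risks, every random treaty can be replaced by a deterministic one that leaves the loss distribution of every company unchanged.* Companies with law-invariant preferences gain nothing from a lottery. This conclusion requires no convexity, monotonicity or continuity of the preferences. ◇

**Example 7.2 (Prescribed retention laws).** Problem (P) concerns the network with $D_i=\{i,n+1\}$. Its feasible set is closed. It is non-empty exactly when each $\nu_i$ is a law on $\mathbb R_+$ that is stochastically dominated by the law of $X_i$. On this set $\mathbb E[R_\Sigma]$ is fixed, so we may minimize the lower semi-continuous functional $\mathbb E[R_\Sigma^2]$.

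By Example 7.1, *problem (P) has a deterministic solution whenever it is feasible.* The same holds for any lower semi-continuous functional of the law of $R_\Sigma$, such as the Value-at-Risk defined as a lower quantile.

This is consistent with the computation in [1, Example 6.9], where the claim law is discrete. The linear program for an $N\times N$ grid has at most $N^2+2N$ equality constraints, so a basic solution has at most that many positive entries. Every cell needs one of them. Hence at most $2N$ of the $N^2$ cells use a lottery. ◇

**Example 7.3 (Individual and consolidated accounts).** In the setting of [1] there are four natural groups of accounts: the individual retentions $(Y_i)$, the individual cessions $(R_i)$, the total $Y_\Sigma$ and the total $R_\Sigma$. The table records, for each selection, whether every lottery can be removed.

| Selected groups | $n=2$ | $n\ge3$ |
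|---|---|---|
| At most two groups | yes | yes |
| Both totals and exactly one individual group | no | yes |
| Both individual groups and at least one total | no | no |

Dropping accounts preserves property (a), and retentions and cessions play symmetric roles. The pairs $\{(Y_i),(R_i)\}$, $\{(Y_i),R_\Sigma\}$ and $\{Y_\Sigma,R_\Sigma\}$ are networks. Three verifications remain.

*The retentions $(Y_i)$ together with $q\in\{1,2\}$ totals.* Each $K_i$ is a segment. Given a face, let $I=\{i:F_i=K_i\}$. Then $W$ has dimension $|I|$ and is supported on $|I|+q$ accounts, namely the totals and the $Y_i$ with $i\in I$. All other accounts are singleton blocks. Hence $\dim\mathcal I_B\le q$ for every block, and (c) holds if $n>q$.

*The accounts $(Y_1,Y_2,Y_\Sigma,R_\Sigma)$ for $n=2$.* On the face defined by $u=(0,-1,0,0)$, the second risk is fully retained and $W=\mathbb R(1,0,1,-1)$. So $\{Y_1,Y_\Sigma,R_\Sigma\}$ is a block. It is revealing, since on this face

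$$X_1=Y_1+R_\Sigma,\qquad X_2=Y_\Sigma-Y_1 .$$

*The accounts $(Y_i)$, $(R_i)$ and $R_\Sigma$.* Take $u=0$. Then $W$ is defined by the equations $w_{Y_i}=-w_{R_i}$ and $w_{R_\Sigma}=\sum_iw_{R_i}$. Let $B$ be the block containing $R_\Sigma$. The condition $P_B(e_{R_i}-e_{Y_i}+e_{R_\Sigma})\in W$ forces $R_i,Y_i\in B$. So $B$ contains all accounts, and it is revealing because $X_i=Y_i+R_i$. ◇

**Example 7.4 (The number of accounts).** If $\mathcal I_B=\mathbb R^B$, the block $B$ is a singleton. A revealing block thus has at least $n+1$ elements. Consequently, *for any family of at most $n$ accounts, every lottery can be removed.*

The bound is sharp. For the $n+1$ accounts $Y_1,\ R_1,\ Y_1+X_2,\dots,Y_1+X_n$ and $u=0$, we have $W=\mathbb R(1,-1,1,\dots,1)$. There is a single block, and it is revealing. ◇

## 8. Conclusion and Outlook

For two or more risks with a joint density, whether lotteries enlarge the set of attainable account laws is decided by the linear structure of the accounts. They do not when each company is concerned only with the law of its own total loss. They do exactly when one block of accounts, on some face, determines all the claims.

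The deterministic treaties obtained here are Borel functions of the whole claim vector, as permitted in [1]. Continuity cannot be required in general. In Example 2.1 with an everywhere positive density, an equivalent deterministic treaty must switch between full retention and full cession. It would be interesting to quantify the cost of imposing Lipschitz or monotonicity conditions in (P).

The treaties of Section 6 are very irregular, and Theorem 3.5 shows that no independent lottery over piecewise affine contracts could take their place. Their accounts in the revealing block have singular laws. We do not know whether a lottery can be indispensable when all account laws are absolutely continuous.

## References

[1] B. Acciaio, H. Albrecher, and B. García Flores. Optimal reinsurance from an optimal transport perspective. arXiv:2312.06811.

[2] H. Albrecher and A. Cani. On randomized reinsurance contracts. *Insurance Math. Econom.*, 84:67–78, 2019.

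[3] K. J. Arrow. Uncertainty and the welfare economics of medical care. *Amer. Econ. Rev.*, 53:941–973, 1963.

[4] K. Borch. An attempt to determine the optimum amount of stop loss reinsurance. *Transactions of the 16th International Congress of Actuaries*, 1960.

[5] A. Cellina. On the differential inclusion $x'\in[-1,+1]$. *Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.*, 69:1–6, 1980.

[6] Y.-C. Chen, W. He, J. Li, and Y. Sun. Equivalence of stochastic and deterministic mechanisms. *Econometrica*, 87:1367–1390, 2019.

[7] C. De Lellis and L. Székelyhidi Jr. The Euler equations as a differential inclusion. *Ann. of Math.*, 170:1417–1436, 2009.

[8] A. Dvoretzky, A. Wald, and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 22:1–21, 1951.

[9] L. Gajek and D. Zagrodny. Reinsurance arrangements maximizing insurer's survival probability. *J. Risk Insur.*, 71:421–435, 2004.

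[10] M. Guerra and M. L. Centeno. Are quantile risk measures suitable for risk-transfer decisions? *Insurance Math. Econom.*, 50:446–461, 2012.

[11] M. Guerra and A. B. de Moura. Reinsurance of multiple risks with generic dependence structures. arXiv:2009.12274.

[12] S. Gutmann, J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp. Existence of probability measures with given marginals. *Ann. Probab.*, 19:1781–1797, 1991.

[13] O. Kallenberg. *Foundations of Modern Probability*. Springer, second edition, 2002.

[14] J. Oxley. *Matroid Theory*. Oxford University Press, second edition, 2011.

[15] J. V. Romanovsky and V. N. Sudakov. On the existence of independent partition. *Trudy Mat. Inst. Steklov.*, 79:5–10, 1965.

[16] S. Shneer. One pays for all: mutually beneficial risk sharing for infinite-mean losses. arXiv:2612.09081.

[17] N. D. Shyamalkumar and T. Wang. On a class of optimal reinsurance problems. arXiv:2603.00813.
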